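# Sparse Perceptrons Need Nearly Quadratic Hypotheses in Any Representation, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting learns a majority of $s$ variables, under any distribution, with a classifier that uses about $s^2$ features. We prove that, unless NP = RP, no polynomial-time learner can lower the exponent 2. This holds whatever kind of classifier is produced, and even if it need only be slightly better than guessing. Size may be measured by description length or by the number of inputs read per prediction. Under the same assumption we determine the trade-off between size and accuracy. With $K\le s^2$ features, the best advantage over guessing that an efficient learner can guarantee is $\sqrt K/s$, up to a factor $s^{o(1)}$. For distributions with edge $\gamma\to0$ and $K=\lambda/\gamma^2$ features, the best error it can guarantee is the Gaussian tail $\Phi(-\sqrt\lambda)$, even when a perfect majority of barely more than $1/\gamma$ variables exists.

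## 1 Introduction

Jackson and Craven (1996) proposed sparse perceptrons as classifiers that people can understand, and showed how to learn them by boosting. Their guarantee has a cost: a target with $s$ terms is replaced by a hypothesis with up to $2s^2\ln m$ terms, where $m$ is the sample size. Since small size is the purpose of the method, one would like to know where the square comes from. It could be a weakness of boosting, which pruning or some other search method might avoid. It could also be a weakness of perceptrons, which decision trees or multi-layer networks might avoid.

We show that it is a cost of efficient learning itself. Unless NP = RP, every polynomial-time learner for majorities of $s$ variables must, on some distributions, produce classifiers that are $s^{2-o(1)}$ bits long and read $s^{2-o(1)}$ inputs. Exhaustive search needs only $s$ inputs.

Earlier lower bounds are of three kinds. The first kind limits algorithms that see only a weak-learning oracle, or shows that sparse votes with large margins need not exist (Freund, 1995; Grønlund et al., 2019; Alon et al., 2021). It does not address a learner that sees all features and is promised a small perfect classifier. The second kind shows that sparse *linear* predictors are hard to find. The factors are of the form $2^{\log^{1-\epsilon}n}$ (Amaldi & Kann, 1998; Foster et al., 2015), or depend on a condition number and a small-set expansion hypothesis (Lin et al., 2026). Quadratic gaps for sparse regression are known under average-case conjectures (Buhai et al., 2024; Kelner et al., 2024). The third kind, and the closest to ours, is Hirahara's (2022) theorem that learning short programs by arbitrary programs is NP-hard. It concerns a much richer target class and excludes a subpolynomial increase in size. To our knowledge, ours is the first published bound from worst-case hardness that matches boosting and allows every representation.

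Like Hirahara, we treat the label as a secret shared among the features. Our shares are real numbers whose precision is matched to the size of the majority. Their security rests on a hardness result for sparse linear dependencies, which we prove using lossless expanders.

## 2 Majorities and Small Hypotheses

Examples are pairs $(x,y)\in\{-1,1\}^n\times\{-1,1\}$, and $\log$ is to base 2. A *literal* is a variable or its negation. A *weight-$s$ perceptron* is the sign of a never-vanishing sum of $s$ literals, with repetition allowed. These are the $s$-sparse 1-perceptrons of Jackson and Craven, so our lower bounds also apply to their classes of higher order. A *majority of $s$ variables* is the case in which the literals are distinct variables and $s$ is odd.

A distribution has *edge* $\gamma$ if some convex combination $g$ of literals satisfies $y\,g(x)\ge\gamma$ on its support. A distribution labelled by a weight-$s$ perceptron has edge $1/s$.

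A *hypothesis* is a binary string $h$. The designer of the learner fixes an evaluator that computes $h(x)\in\{-1,1\}$ in time polynomial in $n$ and $|h|$, with random access to $x$. We call $h$

- *$K$-probe* if the evaluator reads at most $K$ coordinates of each $x$, possibly adaptively;
- *$K$-short* if $|h|\le K\lceil\log 2n\rceil$, the length of a list of $K$ literals;
- *$K$-small* if it is $K$-probe or $K$-short.

For example, a perceptron with $K$ nonzero weights, a decision tree of depth $K$, and a network connected to $K$ inputs are all $K$-probe. A $K$-short program may read every input. The *correlation* of $h$ is $E[y\,h(x)]$, which equals one minus twice its error.

## 3 The Lower Bound

In this section we state our results and derive them from a lemma that is proved in Section 4.

### 3.1 What Efficient Learners Can Achieve

A learner receives independent examples from an unknown distribution, together with $n$ and the relevant parameter $s$ or $\gamma$. It must succeed with probability at least $2/3$.

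We first recall the upper bound, which follows from a familiar sampling argument (Schapire et al., 1998). Let
$$b(K,\gamma)=\Pr[\mathrm{Bin}(K,(1+\gamma)/2)\le K/2].$$
Given a distribution with edge $\gamma$, draw $O(K\log n/\epsilon^2)$ examples. By linear programming, find a convex combination of literals with margin $\gamma$ on all of them. The majority of $K$ literals sampled from this combination has expected training error at most $b(K,\gamma)$. Keep the best of $O(1/\epsilon)$ attempts. By Markov's inequality and uniform convergence, it has true error at most $b(K,\gamma)+\epsilon$ with probability at least $2/3$.

For odd $K\le\gamma^{-2}$ we have $b(K,\gamma)\le\frac12-\Omega(\gamma\sqrt K)$. Thus an advantage of order $\sqrt K/s$ is attainable for weight-$s$ perceptrons. Our main theorem says that this is essentially the limit.

**Theorem 1** *Fix $\eta>0$ and a polynomial-time computable integer function $K=K(s)\ge1$. Suppose that a learner runs in time polynomial in $n$ and $s$. Suppose that, on every distribution labelled by a majority of $s$ variables, it outputs a $K$-small hypothesis with error at most*
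$$\frac12-s^{\eta}\,\frac{\sqrt K}{s}.$$
*Then NP = RP. The same holds if the targets are weight-$s$ perceptrons that involve at most $s^\eta$ distinct variables.*

In particular, taking $K=\lfloor s^{2-3\eta}\rfloor$, even error $\frac12-s^{-\eta/2}$ is out of reach. In terms of the edge we can also identify the constant. Let $\Phi$ be the standard normal distribution function.

**Theorem 2** *Fix $\lambda,\eta>0$ and let $K=\lfloor\lambda/\gamma^2\rfloor$. Consider distributions that have edge $\gamma$ and are labelled by a majority of at most $\gamma^{-1-\eta}$ variables. In time polynomial in $n$ and $1/\gamma$, a learner can output a $K$-small hypothesis with error at most $\Phi(-\sqrt\lambda)+o(1)$ as $\gamma\to0$. If such a learner achieves error $\Phi(-\sqrt\lambda)-\eta$ for all sufficiently small $\gamma$, then NP = RP.*

Since $\Phi(-\sqrt\lambda)=e^{-(1+o(1))\lambda/2}$, a small constant error $\epsilon$ requires $(2-o_\epsilon(1))\gamma^{-2}\ln(1/\epsilon)$ features. This matches the usual bound on the number of AdaBoost stages, including the factor 2. In Theorem 2 the combination that witnesses the edge need not be the small majority.

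### 3.2 Hiding a Majority

Our starting point is the following lemma. Its essential feature is that $L$ can be an arbitrarily large power of $P$.

**Lemma 1** *There is a constant $c$ with the following property. Given a graph on $N\ge c$ vertices and an integer $L\ge N$, one can compute in time $L^{O(1)}$ an integer matrix $A$ and positive integers $k\le P\le N^c2^{c(\log\log L)^2}$. Every column of $A$ has $\ell_1$ norm at most $P$, and:*

*(a) if the graph is 4-colorable, some $k$ distinct columns of $A$ sum to zero;*

*(b) otherwise, $\|w\|_1\le P\|Aw\|_1$ for every real vector $w$ with at most $L$ nonzero entries.*

We turn $A$ into examples as shown in Figure 1. Each column carries a weak copy of the label under heavy noise, and the noise cancels on any set of columns that sums to zero.

---

**Hide**

**Input:** matrix $A$, odd integer $M$, noise level $\sigma$

1. Choose $y\in\{-1,1\}$ uniformly.
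2. Choose $\xi\sim N(0,\sigma^2I)$ and set $Z=A^{\mathsf T}\xi+3y\mathbf 1$. Repeat this step until $|Z_i|\le M$ for all $i$.
3. For each $i$, round $Z_i$ to a nearest odd integer, and write that integer as the sum of a block of $M$ signs.

**Output:** all blocks, one further variable equal to $+1$, and the label $y$

Figure 1: The example generator.

---

**Lemma 2** *Fix $\theta\in(0,1)$. From a graph on $N$ vertices, with $N$ large, one can compute in polynomial time an integer $s$ with $N\le s\le N^{O(1)}$ and a description of a distribution $D$ on examples with $s^{O(1)}$ variables. The label is uniform, and $D$ can be sampled in polynomial time to within statistical distance $s^{-\omega(1)}$. Moreover:*

*(a) if the graph is 4-colorable, $D$ is labelled by a majority of $s$ variables;*

*(b) otherwise, for each $1\le K\le s^2$, the transcripts of any $K$-probe procedure under $y=1$ and under $y=-1$ are within statistical distance $s^{\theta-1}\sqrt K$.*

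*In (a) we may instead obtain a weight-$s$ perceptron on at most $s^\theta$ variables.*

**Proof.** Let $M=2^b-1$ with $b=\lceil C\log N\rceil$, and apply Lemma 1 with $L=M^3$. If $C=C(\theta)$ and $N$ are large, then $P\le M^{\theta/10}$. Let $s$ be whichever of $kM$ and $kM+1$ is odd, so that $s\le2PM$ and $s^2\le L$. Run Hide with $\sigma=M^{1-\theta/5}$.

Each $Z_i$ has standard deviation at most $P\sigma\le M^{1-\theta/10}$ given $y$. Hence step 2 is repeated with probability $\exp(-M^{\Omega(1)})$. Sampling the Gaussians to polynomially many bits gives the claimed accuracy.

For (a), take the $k$ blocks whose columns sum to zero, together with the constant variable if $k$ is even. The corresponding $Z_i$ sum to $3ky$, and rounding moves each by at most 1. So $y$ times the sum of these $s$ variables is at least $2k-1>0$.

For (b), let the procedure read $K$ of the real numbers $Z_i$, and ignore the repetition in step 2. For a set $Q$ of at most $K$ indices, the covariance of $Z_Q$ given $y$ is $\Sigma_Q=\sigma^2A_Q^{\mathsf T}A_Q$. It is nonsingular by Lemma 1(b). If $w$ is supported on $Q$, then $Aw$ has at most $PK$ nonzero entries. Therefore
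$$\mathbf 1^{\mathsf T}\Sigma_Q^{-1}\mathbf 1=\max_{w\ne0}\frac{(\sum_iw_i)^2}{\sigma^2\|Aw\|_2^2}\le\max_{w\ne0}\frac{P^2\|Aw\|_1^2}{\sigma^2\|Aw\|_2^2}\le\frac{P^3K}{\sigma^2}.$$

Fix the coins of the procedure and apply the chain rule for relative entropy. Given the earlier answers, the next new answer is Gaussian under either label. Its variance, and the difference of its two possible means, depend only on the indices read. The sum of the conditional divergences along any path thus equals the divergence for the fixed set $Q$ read on that path, namely $18\cdot\mathbf 1^{\mathsf T}\Sigma_Q^{-1}\mathbf 1$. By Pinsker's inequality, the statistical distance is at most
$$3P^{3/2}\sqrt K/\sigma\le6M^{0.45\theta}\sqrt K/s .$$
Restoring the repetition adds a negligible amount, which proves (b).

For the last claim, write each rounded value as $\sum_{j<b}2^jx_j$ with signs $x_j$. The target then has weight $s$ and at most $kb+1\le s^\theta$ variables. The proof of (b) is unchanged. ∎

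### 3.3 From Probes to Description Length

A short program could read all the variables of $D$. To defeat it, we conceal each variable among many random ones. The analysis uses the dense-restriction argument of Göös et al. (2016).

Let $D$ be any distribution on examples $(z,y)$ with $m$ variables. Let $\alpha(K)$ be the largest correlation of a $K$-probe procedure under $D$. Fix $\delta\in(0,\frac12]$ and $s\ge2$, and let $B$ be the least integer with $B^\delta\ge2ms^2$. For $p\in[B]^m$, define $D_p$ on $n=mB$ variables as follows. Draw $(z,y)$ from $D$, put $x_{j,p_j}=z_j$ for each $j$, and choose all other $x_{j,a}$ independently and uniformly.

**Lemma 3** *Fix a function $h:\{-1,1\}^n\to\{-1,1\}$ and an integer $K$. The fraction of $p$ for which $h$ has correlation greater than $\alpha(K)+1/s$ under $D_p$ is at most $B^{-(1-\delta)(K+1)}$.*

**Proof.** Suppose that the set of such $p$ has larger density, and let $p$ be uniform in this set. Choose a maximal $Q\subseteq[m]$ for which some $a$ has $\Pr[p_Q=a]\ge B^{-\delta|Q|}$. The density of the set is then at most $B^{-(1-\delta)|Q|}$, so $|Q|\le K$. Condition on $p_Q=a$. By maximality, each value of $p_S$ now has probability less than $B^{-\delta|S|}$, for every nonempty $S$ disjoint from $Q$.

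Given $z$ and $p$, the density of $x$ relative to the uniform distribution is $\prod_j(1+z_jx_{j,p_j})$. Averaging over $p$ gives
$$\prod_{j\in Q}(1+z_jx_{j,a_j})\cdot(1+R_z(x)),$$
where $R_z$ involves only the rows $j\notin Q$. By Parseval's identity,
$$E[R_z^2]=\sum_{\substack{S\ne\emptyset\\S\cap Q=\emptyset}}\ \sum_{a'}\Pr[p_S=a']^2\le(1+B^{-\delta})^m-1\le1/s^2 .$$
Dropping $R_z$ therefore changes the average correlation by at most $1/s$. Once it is dropped, $x$ can be generated from $z_Q$ alone, so the correlation is at most $\alpha(K)$. This contradicts the definition of the set. ∎

Put $K'=\lceil K(1+\delta)/(1-\delta)\rceil$. Since $\lceil\log2n\rceil\le(1+\delta)\log B$, there are at most $2B^{(1-\delta)K'}$ hypotheses that are $K$-short. We apply Lemma 3 to each, with $K'$ in place of $K$. A $K$-probe hypothesis under $D_p$ can be simulated directly with $K$ probes to $z$. Consequently, with probability at least $1-2B^{-1/2}$ over $p$,
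$$\text{every $K$-small hypothesis has correlation at most }\alpha(K')+1/s\text{ under }D_p.\tag{1}$$

### 3.4 Proofs of the Theorems

**Proof of Theorem 1.** We may assume $\eta<1$ and $K\le s^{2-2\eta}$, since otherwise the promised error is negative. Given a graph, apply Lemma 2 with $\theta=\eta/2$. Take $\delta=\frac12$, choose $p$ at random, and run the learner on $D_p$, enforcing its time bound. If its output is not $K$-short, stop each evaluation before it exceeds $K$ probes and answer $+1$. The resulting hypothesis is always $K$-small. Estimate its correlation to within $1/s$ from $s^3$ fresh examples.

If the graph is 4-colorable, then $D_p$ is labelled by a target of the required kind. With probability at least $2/3-o(1)$, the correlation is at least $2s^{\eta-1}\sqrt K$. If the graph is not 4-colorable, then by Lemma 2(b) and (1) the correlation is at most $s^{\eta/2-1}\sqrt{3K}+1/s$ with probability $1-o(1)$. The estimate separates the two cases. Thus NP ⊆ BPP, which implies NP = RP. ∎

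**Proof of Theorem 2.** The upper bound follows from Section 3.1 and the central limit theorem.

For the lower bound, apply Lemma 2 with $\theta=\eta/(2+2\eta)$ and set $1/\gamma=\lceil s^{1/(1+\eta)}\rceil$. Fix a small $\delta>0$. Append $s^3$ new variables that, given $y$, are independent of each other and of the old ones, each with mean $(1+\delta)\gamma y$. Condition on the event that $y$ times their average is at least $\gamma$. By Hoeffding's inequality this event fails with exponentially small probability. The new distribution has edge $\gamma$, and so does each $D_p$ formed from it. If the graph is 4-colorable, the labels are still given by a majority of $s\le\gamma^{-1-\eta}$ variables.

Suppose that the graph is not 4-colorable. We have $s^{\theta-1}\sqrt{K'}=o(1)$. By Lemma 2(b), a $K'$-probe procedure changes its error by only $o(1)$ if the old variables are always generated as though $y=1$. After this change, and with the conditioning removed, it learns about $y$ only through at most $K'$ independent biased signs. Their majority is the optimal test. Its error tends to
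$$\Phi\Big(-(1+\delta)\sqrt{\lambda(1+\delta)/(1-\delta)}\Big),$$
which exceeds $\Phi(-\sqrt\lambda)-\eta/2$ if $\delta$ is small. By (1), for almost all $p$ every $K$-small hypothesis has at least this error, up to $o(1)$. We now run the learner and test its output as before. ∎

### 3.5 Consequences and Limitations

Jackson and Craven asked whether pruning, combined with high-order features, could match boosting in their experiments. Theorem 1 bears on the worst-case form of this question. Unless NP = RP, no efficient combination of feature construction, training and pruning improves on the exponent 2. Its last sentence also rules out hypotheses of size polynomial in $\log n$ and the number of nonzero target weights, because $\eta$ is arbitrary and our instances have $n=s^{O(1)}$. The theorem makes no claim about any particular data set.

Our bounds concern the hypothesis and not the number of examples. There are known obstacles to deriving hardness of unrestricted learning from NP-hardness (Applebaum et al., 2008). For private learners, however, we do obtain a sample bound. Call a learner *private* if replacing one example, in any sample, changes the probability of each output by a factor of at most $e$.

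**Corollary** *Theorem 1 remains true if the hypothesis may have any size, provided that the learner is private and uses $K$ examples.*

**Proof.** Use the same reduction, without stopping evaluations. On a fixed dummy sample the learner's output is independent of $p$. By Lemma 3, its correlation exceeds $\alpha(K)+1/s$ with probability at most $B^{-(K+1)/2}$. Substituting the true sample multiplies this probability by at most $e^K$, which leaves it $o(1)$. ∎

Without a time bound, $O(s\log n)$ examples suffice to learn these targets privately to constant error (Kasiviswanathan et al., 2011).

## 4 Hardness of Sparse Dependencies

We now prove Lemma 1. Polynomial-factor hardness has recently been obtained for related lattice problems (Hair & Sahai, 2026; see also arXiv:2612.12869). We need a version over the reals that tolerates error and has an arbitrarily large gap exponent, so we give a complete construction.

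The plan is to start with a system whose labels are entire colorings and to shorten the labels repeatedly, as in proof composition (Arora & Safra, 1998). Notation in this section is local. A *measure* is a real-valued function on a finite set, $\|\cdot\|$ is the $\ell_1$ norm, and $w^+$ is the positive part of $w$. For a map $G$, we write $Gw$ for the image of the measure $w$.

### 4.1 Lossless Hashing

Let $\Lambda=L^2$. A family of maps $(H_a)$, with $a$ uniformly distributed, is *$\delta$-lossless* if the following holds. For each nonnegative measure $q$ supported on at most $\Lambda$ points, there are *decoders* $D_a$ with
$$E_a\,q\{x:D_a(H_ax)\ne x\}\le\delta\|q\|.$$

**Lemma 4 (Guruswami, Umans and Vadhan)** *Let $F$ be irreducible of degree $d$ over $\mathbb F_Q$. For $a\in\mathbb F_Q$, let $H_a$ send a polynomial $f$ of degree less than $d$ to $\big((f^{g^i}\bmod F)(a)\big)_{0\le i<j}$. Then every set $S$ of at most $g^j$ polynomials satisfies*
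$$\sum_a|H_a(S)|\ge\big(Q-(d-1)(g-1)j\big)|S|.$$

This is Theorem 3.3 of Guruswami et al. (2009). Let $g$ be the least power of two exceeding $d\lceil\log\Lambda\rceil/\delta_0$, and take $Q=g^2$ and $j=\lceil\log\Lambda/\log g\rceil$. The maps are then $\mathbb F_2$-linear, as Cheraghchi (2010) observed, and can be constructed in time polynomial in $g$. Restricted to $\mathbb F_2^d$, they satisfy $E_a|H_a(S)|\ge(1-\delta_0)|S|$ whenever $|S|\le\Lambda$.

The family is $\delta_0$-lossless. Order the support of $q$ by decreasing weight, and decode each value to its first preimage. Among the first $i$ points, at most $\delta_0i$ are decoded wrongly on average. Summation by parts gives the required bound.

We use $d\le2N$, $\delta=c_0/d$ and $\delta_0=\delta/d^2$, where $c_0$ is a small absolute constant. We prepend to $H_ax$ the first bit of $x$, and pad with zeros to a common length $t=\Theta(\log L)$ that is independent of $d$. There are $(dt)^{O(1)}$ seeds $a$.

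Assume $d\ge t$ and let $U=\mathbb F_2^d$. Let $X$ be either $U\otimes U\otimes U$ or $U\oplus U\oplus U$. Write $\pi_a,\rho_b,\tau_c$ for the maps that apply $H_a,H_b,H_c$ to the first, second and third factor respectively. We use the same symbols when other factors have already been hashed. The three kinds of map commute.

Each of these families is $\delta$-lossless. Indeed, it hashes at most $d^2$ columns of length $d$ and copies the rest of its input. Decode the columns in order, each time using the measure of the next column on the points that agree with what is already known. The points whose first error occurs at a given column have average measure at most $\delta_0\|q\|$.

For a signed measure $w$ supported on at most $\Lambda$ points, we have
$$E_a\|\pi_aw\|\ge(1-2\delta)\|w\|,\qquad E_a\|\pi_a(w^+)-(\pi_aw)^+\|\le\delta\|w\|,\tag{2}$$
and likewise for $\rho$ and $\tau$. The first bound, familiar from sparse recovery (Berinde et al., 2008), holds because points decoded correctly for $|w|$ have distinct images. The second follows because the norm in it equals $(\|w\|-\|\pi_aw\|)/2$.

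### 4.2 Gluing Sparse Measures

The next lemma shows that consistent sparse measures on the hashed spaces come from one sparse measure on $X$. It is an analogue of local testing for product codes (Ben-Sasson & Sudan, 2006). The proof uses local improvement in the style of Sipser and Spielman (1996).

**Lemma 5** *Let $6\ell\le\Lambda$. For all seeds, let $f_a,g_b,h_c$ be measures on the codomains of $\pi_a,\rho_b,\tau_c$ acting on $X$, each supported on at most $\ell$ points. Suppose that for all $a,b,c$,*
$$\|\rho_bf_a-\pi_ag_b\|,\quad\|\tau_cf_a-\pi_ah_c\|,\quad\|\tau_cg_b-\rho_bh_c\|\ \le\ \epsilon.$$
*Then some measure $\mu$ on at most $3\ell$ points of $X$ satisfies*
$$E_a\|f_a-\pi_a\mu\|,\quad E_b\|g_b-\rho_b\mu\|,\quad E_c\|h_c-\tau_c\mu\|\ \le\ \epsilon/\delta.$$

**Proof.** *Choosing $\mu$.* Start with $S=\emptyset$. While some $x\notin S$ has $\pi_ax\in\operatorname{supp}f_a\cup\pi_aS$ for more than half of the seeds $a$, add it to $S$. Each addition raises $E_a|\operatorname{supp}f_a\cup\pi_aS|$ by less than $\frac12$. As long as $|S|\le\Lambda$, losslessness gives $(1-\delta)|S|\le\ell+|S|/2$. So the process stops with $|S|<3\ell$.

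Choose $\mu$ supported on $S$ to minimize $E_a\|f_a-\pi_a\mu\|$. Subtract its images from all the given measures, keeping their names. The consistency bounds still hold, and the supports have size at most $4\ell$. We claim:

(∗) No $x\in X$ has $f_a(\pi_ax)>0$ for more than half of the seeds $a$. The same is true with $<0$.

Such an $x$ would belong to $S$ by the stopping rule. A small change to $\mu(x)$ would then reduce the minimum, which proves the claim.

Let $W$ be the largest of $E_a\|f_a\|$, $E_b\|g_b\|$ and $E_c\|h_c\|$. We assume $\epsilon<\delta W$ and contradict (∗).

*Finding compatible points.* By (2) and consistency, each of the three averages is at least $(1-3\delta)W$. Reversing all signs if necessary, we may assume $E_c\|h_c^+\|\ge W/4$. Write $\approx$ when two measures have $\ell_1$ distance $O(\delta W)$ on average over the seeds. By (2),
$$\rho_b(f_a^+)\approx\pi_a(g_b^+),\qquad\tau_c(f_a^+)\approx\pi_a(h_c^+),\qquad\tau_c(g_b^+)\approx\rho_b(h_c^+).$$

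Choose $a,b,c$ uniformly, and give each point $z$ the weight $h_c^+(z)$. The total weight is at least $W/4$. Call an event *negligible* if its weight is $O(\delta W)$. Let $u_a$ be obtained by decoding $\pi_az$ with the decoder for $f_a^+$ under $\tau_c$. Let $v_b$ be obtained by decoding $\rho_bz$ with the decoder for $g_b^+$ under $\tau_c$.

The law of $\pi_az$ is $\pi_a(h_c^+)\approx\tau_c(f_a^+)$. By the decoding guarantee, the law of $(\pi_az,u_a)$ is therefore $\approx$ the law of $(\tau_cu,u)$ with $u$ weighted by $f_a^+$. The same reasoning applies to $v_b$. Outside a negligible event, then,
$$f_a(u_a)>0,\qquad\tau_cu_a=\pi_az,\qquad\tau_cv_b=\rho_bz.$$
In that case $\rho_bu_a$ and $\pi_av_b$ have the same image under $\tau_c$, namely $\pi_a\rho_bz$.

Both of these points have law $\approx\rho_b(f_a^+)$. This measure does not depend on $c$ and has at most $\Lambda$ points in its support. Outside a negligible event, its decoder under $\tau_c$ recovers each of the two points from their common image, so they are equal. By averaging we can fix $c$ and $z$ such that
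$$f_a(u_a)>0\quad\text{and}\quad\rho_bu_a=\pi_av_b\tag{3}$$
for all but an $O(\delta)$ fraction of the pairs $(a,b)$.

*Reconstructing a point.* Choose $b_1,\dots,b_d$ independently. Losslessness on the set $\{0,u\}$ shows that a nonzero $u\in U$ is killed by at most a $2\delta$ fraction of the maps $H_b$. Each new seed thus shrinks a nonzero common kernel with probability at least $1-2\delta$. So $(H_{b_1},\dots,H_{b_d})$ is injective with probability at least $1-2d\delta$. Also, the expected fraction of seeds $a$ for which (3) fails at some $b_j$ is $O(d\delta)$. Since $d\delta=c_0$ is small, we can fix the $b_j$ so that the map is injective and this fraction is less than $\frac12$.

Let $R$ be a linear left inverse of $(H_{b_1},\dots,H_{b_d})$. Let it act along the second factor on $d$-tuples of hashed points. In the direct-sum case it copies the other two summands from the first point of the tuple. Then $R$ commutes with $\pi_a$, and $R(\rho_{b_1}u,\dots,\rho_{b_d}u)=u$. Put $x=R(v_{b_1},\dots,v_{b_d})$. For more than half of the seeds $a$,
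$$\pi_ax=R(\pi_av_{b_1},\dots,\pi_av_{b_d})=R(\rho_{b_1}u_a,\dots,\rho_{b_d}u_a)=u_a,$$
and $f_a(u_a)>0$. This contradicts (∗). ∎

### 4.3 Shortening the Labels

A *system of dimension $r\ge2$* consists of nodes and constraints $(u,v,G)$. Here $u$ and $v$ are nodes, and $G$ is either a linear map on $\mathbb F_2^r$ or the *filter*. The filter is the identity on vectors whose first two bits are not both zero, and is undefined elsewhere. Applied to a measure, it discards the mass where it is undefined. The *size* of a system is its number of nodes and constraints.

A system is *satisfiable* if there are labels $x_v\in\mathbb F_2^r$ with $Gx_u=x_v$ for every constraint. The *defect* of an assignment of measures $w_v$ is the maximum of $\|w_v-Gw_u\|$ over the constraints. The system is *$(\ell,P)$-sound*, for $P\ge1$, if $\max_v\|w_v\|$ is at most $P$ times the defect whenever each $w_v$ is supported on at most $\ell$ points.

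**Lemma 6** *Given a system of dimension $r\le 2N$, choose either*
$$d=\lceil r^{1/3}\rceil+1,\quad r'=td^2\qquad\text{or}\qquad d=\lceil r/3\rceil,\quad r'=2d+t,$$
*and suppose that $d\ge t$ and $6\ell\le\Lambda$. One can efficiently construct a system of dimension $r'$ whose size is larger by a factor of at most $(rt)^{O(1)}$. If the old system is satisfiable, so is the new one. If the old system is $(3\ell,P)$-sound, the new one is $(\ell,(rt)^{O(1)}P)$-sound.*

**Proof.** Use the tensor product $X$ in the first case and the direct sum in the second. We make three changes, each of which plainly preserves satisfiability.

*Padding.* Identify $\mathbb F_2^r$ with a coordinate subspace of $X$, and let $J$ be the projection onto it. Place the two filtered bits at positions $(1,1,1)$ and $(1,1,2)$ of the tensor, or in the second summand of the sum. Replace each linear map $G$ by $GJ$, and add a constraint $(v,v,J)$ at each node. If $(w_v)$ has defect $\epsilon$, then $(Jw_v)$ has defect at most $\epsilon$ in the old system, and $\|w_v-Jw_v\|\le\epsilon$. So $P$ increases by at most 1.

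*Gates.* A *gate* is a linear map on $X$ that acts on two of the factors jointly and as the identity on the third. We claim that every linear map in the padded system is a product of $r^{O(1)}$ gates. For the direct sum this is Gaussian elimination, since adding one coordinate to another and erasing a coordinate are both gates.

For the tensor product, write $E_{ij}$ for the matrix units. Over $\mathbb F_2$, if $Y^2=Z^2=ZY=0$, then
$$\big((I+Y)(I+Z)\big)^2=I+YZ.$$
Take $Y=E_{ii'}\otimes E_{jj''}\otimes I$ and $Z=I\otimes E_{j''j'}\otimes E_{ll'}$, with $j,j',j''$ distinct. The identity shows that four gates add coordinate $(i',j',l')$ to coordinate $(i,j,l)$. For two coordinates with the same middle index, use the identity again, passing through a coordinate with a different middle index. Hence every invertible map is a product of $r^{O(1)}$ gates.

The gate $(I-E_{11}\otimes E_{11})\otimes I$ erases $d$ coordinates. Products of its conjugates erase any set of at least $d$ coordinates. Each of our maps has a kernel of dimension at least $d^3-r\ge d$, so the claim follows.

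Replace each linear constraint by a path of gates through new nodes. Maps do not increase norms of measures, so errors at most add along a path. The size and $P$ grow by factors of $r^{O(1)}$.

*Hashing.* Replace each node $v$ by one node for each map $\pi_a$, $\rho_b$ and $\tau_c$, intended to hold that image of $x_v$. Add also a node for each of the maps $\pi_a\rho_b$, $\pi_a\tau_c$ and $\rho_b\tau_c$. Constrain each such pair node to be the image of both of its parents under the remaining map. The singly hashed spaces have dimension $r'$, and we embed the doubly hashed spaces in $\mathbb F_2^{r'}$.

Consider a constraint $(u,v,G)$ whose gate leaves, say, the first factor alone. Then $\pi_aG=G'\pi_a$ for a linear map $G'$. For every $a$, impose $G'$ between the $\pi_a$-nodes of $u$ and $v$. The filter is treated in the same way, because $\pi_a$ retains the two filtered bits and we may list them first.

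To check soundness, take measures on at most $\ell$ points each, with defect $\epsilon$. At each node $v$ of the gate system, the hypotheses of Lemma 5 hold with $2\epsilon$. We obtain measures $\mu_v$ on at most $3\ell$ points whose images match the given measures to within $O(d\epsilon)$ on average. For the constraint above, $\mu_v-G\mu_u$ is supported on at most $6\ell$ points. By (2),
$$\|\mu_v-G\mu_u\|\le2E_a\|\pi_a\mu_v-G'\pi_a\mu_u\|=O(d\epsilon).$$
Soundness of the gate system gives $\|\mu_v\|\le r^{O(1)}P\epsilon$. There are $(rt)^{O(1)}$ seeds, so each of the given measures has norm at most $(rt)^{O(1)}P\epsilon$. ∎

**Proof of Lemma 1.** Encode a 4-coloring as $x=(x_1,\dots,x_N)\in(\mathbb F_2^2)^N$. Create a root node $o$ and a node for each edge $e=\{i,j\}$. Impose $(o,e,G_e)$, where $G_e$ is an invertible linear map whose first two output bits are $x_i+x_j$. Impose also the filter from $e$ to itself.

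A proper coloring satisfies this system. If there is none, every $x$ is monochromatic on some edge. For measures of defect $\epsilon$, the part of $w_o$ that is monochromatic on a given edge has norm at most $2\epsilon$, since $G_e$ is invertible. So the system is $(\ell,N^2+1)$-sound for every $\ell$.

Apply the first case of Lemma 6 while $r\ge t^{24}$, and then the second case while $r\ge24t$. In the first phase $r'\le r^{3/4}$, so the factors $(rt)^{O(1)}$ multiply to $N^{O(1)}$. In the second phase $r'\le3r/4$, so they multiply to $t^{O(\log t)}$. There are $T=O(\log\log L)$ steps in all. Since $6\cdot3^TL\le\Lambda$ for large $L$, we may start with $\ell=3^TL$ and finish with $\ell=L$.

The final system has dimension less than $24t$, and so has $L^{O(1)}$ labels. Its size is at most some $P_0=N^{O(1)}t^{O(\log t)}$. It is satisfiable if the graph is 4-colorable, and $(L,P_0)$-sound otherwise.

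Let $A$ be the matrix that sends $(w_v)_v$ to the list of all differences $w_v-Gw_u$. Its columns are indexed by pairs of a node and a label, and have $\ell_1$ norm at most $2P_0$. Let $k$ be the number of nodes. A satisfying labelling selects $k$ columns that sum to zero. In the other case, every $w$ with at most $L$ nonzero entries satisfies $\|w\|_1\le kP_0\|Aw\|_1$. Take $P=2P_0^2$. ∎

## 5 Future Work

Theorem 2 gives the exact constant in terms of the edge, but Theorem 1 leaves a factor $s^{o(1)}$ in terms of the size of the target. We do not know whether $2s^2\ln(1/\epsilon)$ is the exact threshold for arbitrary hypotheses. It would also be valuable to identify natural conditions on the distribution under which nearly linear size is attainable. Our hard distributions depend on exact cancellations among many features, and practical data may often lack them.
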